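# A Burke theorem for slow-to-start traffic with many speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cars on $\mathbb Z$ with speeds $0,\dots,K$ and no overtaking. On an empty road the speed of a car is a Markov chain, which may include slow-to-start, bounded acceleration and spontaneous stops. For every irreducible chain we construct a car-following rule that satisfies a Burke theorem, and we compute a family of stationary states and their fundamental diagram. For $K=1$ and positive transition probabilities the rule is the standard slow-to-start automaton with random braking, and our solution shows that a recent mean-field theory for it is exact. When all speed transitions have positive probability, there are no other ergodic stationary states with finite positive mean gap. Suppose also that the fundamental diagram is strictly concave, which we verify for a family of examples with any $K$. Then every ergodic initial state with finite positive mean gap converges to equilibrium, and the rescaled trajectories follow the Lighthill–Whitham–Richards equation at all times, shocks included.

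## 1. Introduction

The macroscopic theory of traffic goes back to Lighthill and Whitham [17] and Richards [21]. They described a road by a conservation law whose flux, the *fundamental diagram*, is taken from observation. Nagel and Schreckenberg [18] proposed a probabilistic automaton from which such a diagram should follow. Its stationary state is known when the maximal speed is 1 [22], the case in which cars do not remember their speed. Slow-to-start rules [1, 14] introduce memory already with two speeds.

Castellares Cáceres, Ferrari and Pechersky [4] solved a continuous slow-to-start model by means of Burke's theorem [3]. They proposed spontaneous stops and cellular automata as the next problems. Ferrari and Rolla [11] treated the critical and supercritical densities, still without spontaneous stops. For the two-speed automaton with spontaneous stops, Dai, Schadschneider and Schreckenberg [5] recently found a mean-field theory that fits simulations so well that they suggest it is exact. With more speeds, the exact single-lane solutions we know need deterministic bulk dynamics [6] or cars that forget their speed [10]. Random acceleration has been studied through effective queues [13].

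We show that any irreducible Markov law for the speed of a free car can be completed to a solvable traffic model. Each driver behaves as a free car conditioned to reach the present position and speed of the car ahead. In the stationary states the speed of each car is again a Markov chain, and the configuration is one trajectory of this chain observed at Bernoulli times. The fundamental diagram is given by a Perron eigenvalue. For $K=1$ we obtain the automaton of [1, 5]. For $K\ge2$ the braking rule differs from that of [18]. When all speed transitions are possible we classify the ergodic stationary states with finite positive mean gap. When the diagram is also strictly concave we prove convergence to equilibrium and the macroscopic equation.

The main tool is that the Burke property amounts to the commutation of two kernels, and a Markov kernel commutes with its Green function. This is a matrix version of the criterion of Evans, Majumdar and Zia [10]. Updates built from intertwined kernels go back to Diaconis and Fill [9] and Borodin and Ferrari [2]. Drivers who retrace the path of their leader appear in Newell [19]. For $K=1$, the change of time $t\mapsto t-x$ gives the integrable vertex model of Knizel, Petrov and Saenz [16] (see also [8]), so that case could also be approached from their work.

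For $K\geq 2$ and positive transition probabilities the model does not preserve the order between configurations, so the coupling method of Rezakhanlou [20] is not available. The entropy method of Yau [23] stops at the first shock, and that of Fritz and Tóth [12] uses added viscosity. We use the Burke property to write a local entropy balance. We then combine a one-block estimate in the spirit of [15] with a microscopic version of the argument by which De Lellis, Otto and Westdickenberg [7] show that one entropy suffices for Burgers' equation.

Section 2 contains the model and the results. In Section 3 we construct the stationary process, and in Section 4 we estimate its weights. Section 5 divides space-time into cells and studies their entropy. In Section 6 we derive the macroscopic equation, and in Section 7 we prove convergence to equilibrium.

## 2. Definition of model and main results

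Fix $K\ge1$. The *state* of a car is $\xi=(x,v)\in\mathbb Z\times\{0,\dots,K\}$, its position and the length of its last step. A *kernel* is a nonnegative function of two states that is invariant under translations. Kernels are multiplied as matrices. A *driving law* is an irreducible stochastic matrix $P$ on $\{0,\dots,K\}$. Its *free kernel* $p$ has the entries
$$p\big((x,v),(x+w,w)\big)=P(v,w)$$
and vanishes elsewhere.

Car $n\in\mathbb Z$ has state $\xi_n(t)=(X_n(t),v_n(t))$ at time $t=0,1,\dots$ and follows car $n-1$ at the *gap* $g_n=X_{n-1}-X_n\ge0$. As in [4], cars are points and may share a site. The positions $X_n-n$ describe cars of unit length.

A *rule* gives the probability $R(\xi,\zeta;\xi')$ that a car in state $\xi$, whose leader is in state $\zeta$, moves to $\xi'$. All cars are updated simultaneously and independently.

**Burke property.** Let $a$ be the free kernel of a driving law and $f$ a stochastic kernel. A rule has the *Burke property* for $(a,f)$ if
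$$\sum_\zeta f(\xi,\zeta)\,a(\zeta,\zeta')\,R(\xi,\zeta;\xi')=a(\xi,\xi')\,f(\xi',\zeta')\qquad\text{for all }\xi,\xi',\zeta'.\tag{1}$$
In words, if the leader is placed according to $f$ and moves according to $a$, then the follower also moves according to $a$ and again sees its leader according to $f$.

**Theorem 1.** *If $f=ab=ba$ for some kernel $b$, then the rule*
$$R(\xi,\zeta;\xi')=\frac{a(\xi,\xi')\,b(\xi',\zeta)}{f(\xi,\zeta)}\tag{2}$$
*has the Burke property for $(a,f)$. If the driving law of $a$ is an invertible matrix, every rule with this property has the form (2) on $\{f>0\}$, with $f=ab=ba$.*

**The model.** Given a driving law $P$, put
$$G=\sum_{k\ge0}p^k,\qquad F=pG=Gp,\qquad R(\xi,\zeta;\xi')=\frac{p(\xi,\xi')\,G(\xi',\zeta)}{F(\xi,\zeta)}.\tag{3}$$
The Green function $G$ is finite because a free car has positive drift. The driver samples a free path from $\xi$ to $\zeta$, of any positive duration, with probability proportional to its weight, and takes its first step. In particular, a change of speed forbidden by $P$ never occurs.

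A configuration is *admissible* if $F(\xi_n,\xi_{n-1})>0$ for all $n$. Since $F=Gp$, admissibility is preserved, so cars never overtake. All initial configurations are assumed admissible.

Let $\lambda=\lambda(\theta)$ be the Perron eigenvalue of the matrix $P(v,w)e^{-\theta w}$, with right eigenvector $h$. Put $\Lambda=\log\lambda$. For $\theta>0$ we have $\lambda<1$. Let $p_\theta$ be the free kernel, and $\pi_\theta$ the invariant law, of the driving law
$$P_\theta(v,w)=\frac{P(v,w)e^{-\theta w}h(w)}{\lambda h(v)},$$
and put
$$f_\theta=\sum_{k\ge1}(1-\lambda)\lambda^{k-1}p_\theta^k.$$
Let $\nu_\theta$ be the law of $(v_n,g_n)_{n\in\mathbb Z}$ when the states, read from back to front, form a Markov chain with kernel $f_\theta$ and the speeds have law $\pi_\theta$. Equivalently, keep each point of a stationary $p_\theta$-trajectory with probability $1-\lambda$.

A *staircase* is a path in $\mathbb Z\times\mathbb N$ with steps $(n,t)\to(n,t+1)$ or $(n,t)\to(n-1,t)$.

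**Theorem 2.** *Let $P$ be any driving law and $\theta>0$. Start the model (3) from $\nu_\theta$. Along every staircase the states form a Markov chain, with kernel $p_\theta$ on the steps in $t$ and $f_\theta$ on the steps in $n$. Each speed has law $\pi_\theta$.*

*In particular, $\nu_\theta$ is invariant and the speed of each car is a stationary Markov chain with matrix $P_\theta$. The mean speed and mean gap are*
$$\bar v(\theta)=-\Lambda'(\theta),\qquad \bar u(\theta)=\frac{\bar v(\theta)}{1-\lambda(\theta)}.\tag{4}$$

For cars of unit length, the density and the flux are therefore
$$\rho=\frac{1-\lambda}{1-\lambda+\bar v},\qquad J=\rho\,\bar v .$$

We write $P>0$ if all entries of $P$ are positive. In this case $\bar u$ is a bijection of $(0,\infty)$ (see Section 4), and we define $V$ by $V(\bar u(\theta))=\bar v(\theta)$. The function $V$ is increasing and extends continuously to $[0,\infty]$, with $V(0)=0$. It is strictly concave exactly when $J$ is strictly concave in $\rho$. Below, "ergodic" refers to the shift of the labels.

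**Theorem 3.** *Assume $P>0$.*

*(a) On a ring with $n\ge2$ cars and total gap $L$, the speeds and gaps have a unique invariant law. It is proportional to $\prod_iF(\xi_i,\xi_{i-1})$, and it converges locally to $\nu_\theta$ as $n\to\infty$ with $L/n\to\bar u(\theta)$.*

*(b) On $\mathbb Z$, the laws $\nu_\theta$ are the only ergodic invariant laws with mean gap in $(0,\infty)$.*

Put $V^*(c)=\sup_{u\ge0}(V(u)-cu)$.

**Theorem 4.** *Assume that $P>0$ and that $V$ is strictly concave.*

*(a) Let $x_0:\mathbb R\to\mathbb R$ be nonincreasing and right-continuous. For each $N$ take a deterministic initial configuration such that $X_{\lfloor Nz\rfloor}(0)/N\to x_0(z)$ at the continuity points of $x_0$. Then, for $s>0$,*
$$\frac{X_{\lfloor Nz\rfloor}(\lfloor Ns\rfloor)}N\longrightarrow x(z,s):=\inf_{c\ge0}\big\{x_0(z-cs)+sV^*(c)\big\}\tag{5}$$
*in probability, at every continuity point $z$ of $x(\cdot,s)$.*

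*(b) Let the initial speeds and gaps be ergodic with mean gap $\bar u(\theta)$, where $\theta\in(0,\infty)$. Then their law at time $t$ converges weakly to $\nu_\theta$, and $X_0(t)/t\to\bar v(\theta)$ in probability.*

Formula (5) is the Hopf–Lax solution of $\partial_sx=V(-\partial_zx)$, that is, the entropy solution of the Lighthill–Whitham–Richards equation in car coordinates. Part (b) covers the analogue of the initial state of [4], standing cars with iid gaps.

**An explicit family.** Let the speed be the number of active units among $K$ independent ones. An idle unit stays idle with probability $p_0$, and an active unit becomes idle with probability $p_1$, where $p_0,p_1\in(0,1)$. Then $P>0$. If $1-p_0$ and $p_1$ are small, the cars have strong inertia.

**Proposition 5.** *For this family $V$ is strictly concave. With $\beta=(p_0-p_1)/(1-p_1)$ and a parameter $r\in(p_0,1)$,*
$$\lambda=r^K,\qquad \frac K{\bar v}=1+\frac{p_0}{r-p_0}-\frac\beta{r-\beta}.\tag{6}$$
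*For $K=1$, the model (3) is the velocity-dependent randomization automaton of [1] with maximal speed 1, and the mean-field equations of [5] hold exactly under $\nu_\theta$.*

## 3. Stationary traffic process

**Proof of Theorem 1.** If (2) holds, the left side of (1) is $a(\xi,\xi')(ba)(\xi',\zeta')$. No terms are lost, because $f(\xi,\zeta)=0$ forces $a(\xi,\xi')b(\xi',\zeta)=0$.

Conversely, let $A$ be the driving law of $a$. For $\zeta'=(y+w',w')$, only the states $\zeta=(y,w)$ contribute to (1). Inverting $A$ gives
$$f(\xi,\zeta)R(\xi,\zeta;\xi')=a(\xi,\xi')b(\xi',\zeta),\qquad b(\xi',(y,w)):=\sum_{w'}f(\xi',(y+w',w'))A^{-1}(w',w).$$
Every $\xi'$ has a predecessor $\xi$ with $a(\xi,\xi')>0$, so $b\ge0$. By definition $ba=f$. Summing over $\xi'$ gives $ab=f$. ∎

We construct the process from iid uniform variables $U(n,t)$, where $U(n,t)$ determines the move of car $n$ from time $t$ to time $t+1$.

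**Proof of Theorem 2.** Take $a=p_\theta$ and $b=(1-\lambda)\sum_{k\ge0}\lambda^kp_\theta^k$, so that $ab=ba=f_\theta$. Between $(x,v)$ and $(y,w)$, the kernels $a$, $b$ and $f_\theta$ equal $e^{-\theta(y-x)}h(w)/h(v)$ times
$$\lambda^{-1}p,\qquad(1-\lambda)G,\qquad(1-\lambda)\lambda^{-1}F\tag{7}$$
respectively. These factors cancel in (2), which is therefore the rule (3).

Consider a staircase in $[n_0,n_1]\times[0,t_1]$ and put $m=n_0-t_1$. Changing the motion of car $m$ does not affect this rectangle, so we may let car $m$ move as an autonomous $p_\theta$-chain. The statement then holds for the staircase from $(n_1,0)$ to $(m,t_1)$ through $(m,0)$.

Every other staircase with these endpoints is obtained from it by successively replacing a corner
$$(n,t),\ (n-1,t),\ (n-1,t+1)\qquad\text{by}\qquad(n,t),\ (n,t+1),\ (n-1,t+1).$$
The new state uses $U(n,t)$, which is independent of the states on the old staircase. By (1), each replacement preserves the statement. The given staircase is part of one obtained in this way, and both kernels preserve $\pi_\theta$.

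Finally, $\sum_w w\,\pi_\theta(w)=-\Lambda'(\theta)$, and a gap consists of an independent geometric number of steps, with mean $1/(1-\lambda)$. This gives (4). ∎

**Proof of Proposition 5.** The units are independent, so $\lambda=r^K$, where $r$ is the eigenvalue for one unit. Its characteristic equation reads
$$e^{-\theta}=\frac{r(r-p_0)}{(1-p_1)(r-\beta)}.$$
Logarithmic differentiation gives (6). Note that $\beta<p_0$.

The right side of the second formula in (6) is positive, strictly decreasing and convex in $r$. This is clear if $\beta<0$. If $\beta\geq0$, it equals $1+\sum_{k\ge1}(p_0^k-\beta^k)r^{-k}$.

Put $j=1-\lambda$. Then $r=(1-j)^{1/K}$ is decreasing and concave in $j$, so $1/\bar v$ is strictly increasing and convex in $j$. Hence $1/\bar u=j/\bar v$ is increasing and strictly convex. Its inverse function $j(\cdot)$ is strictly concave, and so is $V(u)=u\,j(1/u)$.

Now let $K=1$, with the follower at $x$ and the leader at $y$. If $x=y$, the follower must stop. If $x<y$, a free car started from either $(x,0)$ or $(x+1,1)$ first occupies $y$ in the state $(y,1)$. So $G(\xi',\zeta)$ is the same for both moves, and $R=p$. This is the automaton of [1].

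The only approximation in [5] is that the leader's next move, given its speed, is independent of the follower's speed and gap. This holds by Theorem 2, applied to the staircase $(n+1,t),(n,t),(n,t+1)$. ∎

For comparison, when $K=1$ a standing car starts with probability $q=1-p_0/r$ under $\nu_\theta$. Formulas (4) and (6) become
$$\frac{1-\rho}{\rho}=\frac{q(1-q)\,[\,p_1(1-p_0)+(p_0-p_1)q\,]}{(1-p_0-q)\,[\,p_1(1-p_0)+(p_0-p_1)q^2\,]},$$
which is the cubic equation (A.21) of [5].

## 4. Weights of strings and tracks

From now on $P>0$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

Let $\xi=(x,v)$ and $\zeta=(y,w)$. The last step of a free path to $\zeta$ starts at $y-w$, so $F(\xi,\zeta)>0$ if and only if $x\le y-w$. The positions at which a free car has speed $w$ form a delayed renewal process. It is aperiodic, since increments $w$ and $w+1$ are both possible. By the renewal theorem, $G(\xi,\zeta)$ and $F(\xi,\zeta)$ have a common positive limit as $y-x\to\infty$, and this limit depends only on $w$. Therefore
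$$c_0\le F(\xi,\zeta)\le C\ \text{ if }x\le y-w,\qquad \frac{G(\xi',\zeta)}{F(\xi,\zeta)}\to1\ \text{ as }y-x\to\infty,\tag{8}$$
where $\xi'$ is any successor of $\xi$. Also, every car can always stop.

**Proof of Theorem 3(a).** Multiplying $\prod_iF(\xi_i,\xi_{i-1})$ by the transition probability gives $\prod_ip(\xi_i,\xi_i')G(\xi_i',\xi_{i-1})$. Summing over the old states gives $\prod_iF(\xi'_i,\xi'_{i-1})$, which proves invariance.

From any configuration the cars can stop and then advance by unit steps until all stand at the site of car 1. This proves uniqueness.

By (7), the invariant law is also proportional to $\prod_if_\theta(\xi_i,\xi_{i-1})$. The normalizing constant is then at least $f_\theta^n((0,0),(L,0))$, which we bound from below. For small $\varepsilon>0$, with probability tending to 1 the first $n-\lceil\varepsilon n\rceil$ steps of the $f_\theta$-chain end in $[L-2\varepsilon\bar un,L]$. By (7) and (8), the chain then jumps to $(L,0)$ and stays there with probability at least $e^{-C\varepsilon n}$. So the normalizing constant is at least $e^{-o(n)}$.

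The chain of speeds and gaps satisfies Doeblin's condition. Hence the empirical average of a bounded local function deviates from its $\nu_\theta$-mean with exponentially small probability. The same is then true on the ring, and rotation invariance finishes the proof. ∎

**Rate functions.** For $\theta>0$ put $\Gamma=\log(\lambda/(1-\lambda))$, so that $\bar u=-\Gamma'$. The number $\Lambda''(\theta)$ is the asymptotic variance of the displacement under $P_\theta$. It is positive because there are loops at the speeds 0 and 1. Hence $\Gamma''>0$ too.

Near $\theta=0$, the function $\Gamma(\theta)+\log\theta$ is analytic. Near $\theta=\infty$, $\lambda$ is an analytic function of $e^{-\theta}$ with limit $P(0,0)\in(0,1)$. It follows that $\bar u$ decreases from $\infty$ to 0, and
$$\sup_{\theta>0}\theta^2(\Lambda''+\Gamma'')<\infty,\qquad \sup_{\theta\ge1}\theta^2(\bar u+\bar v)<\infty.\tag{9}$$

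For $u\ge0$ and $v\in[0,K]$ define
$$\eta(u)=\sup_{\theta>0}\{-\theta u-\Gamma(\theta)\},\qquad I(v)=\sup_{\theta\in\mathbb R}\{-\theta v-\Lambda(\theta)\},\qquad\psi(u)=I(V(u)).$$
The functions $\eta$ and $I$ are finite, continuous and strictly convex. Both suprema are attained at $\theta$ when $u=\bar u(\theta)$ and $v=\bar v(\theta)$. Consequently
$$\psi'=\eta'V',\qquad\psi>0\text{ on }[0,\infty),\qquad\psi(\infty)=0,\qquad \lim_{u\to\infty}u\eta'(u)=-1.\tag{10}$$
In particular $|\eta(u)|\le C\log(2+u)$.

**Strings and tracks.** Let $M$ be large and $T=\lceil M^{3/2}\rceil$. This choice gives both $\sqrt T=o(M)$ and $M\log T=o(T)$.

A *string* is a sequence of $M+1$ states, describing consecutive cars from back to front. Its weight $W$ is the product of $F$ along it. A *track* is a sequence of $T+1$ states, describing one car at consecutive times. Its weight $W$ is the product of $p$ along it. The *length* of either is its total displacement.

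The ratios $h(v)/h(w)$ are at most $1/\min P$, uniformly in $\theta$. Summing over strings, respectively tracks, with a given last state, we thus get
$$\sum We^{-\theta\,\mathrm{length}}\le Ce^{M\Gamma(\theta)},\qquad\sum We^{-\theta\,\mathrm{length}}\le Ce^{T\Lambda(\theta)}.\tag{11}$$
Among them, the strings of length $Mu$ have total weight at most $Ce^{-M\eta(u)}$, and the tracks of length $Tv$ have total weight at most $Ce^{-TI(v)}$.

Put
$$Z=F^Mp^T=p^TF^M,\qquad\Xi=M\Gamma+T\Lambda,\qquad\Phi(d)=\sup_{\theta>0}\{-\theta d-\Xi(\theta)\}.$$

**Lemma 6.** *Let $\xi=(x,v)$, $\zeta=(y,w)$ and $d=y-x\le2M^3$. If $Z(\xi,\zeta)>0$, then $-\log Z(\xi,\zeta)\le\Phi(d)+C\sqrt T$.*

**Proof.** Note that $d\ge w$. Let $\mathcal Z(m)$ be the sum of $Z(\xi,\zeta')$ over the states $\zeta'$ at position $x+m$. If $m\le d-w$, then (8) gives $F(\cdot,\zeta')\le CF(\cdot,\zeta)$. Since $Z=(F^{M-1}p^T)F$, we obtain
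$$Z(\xi,\zeta)\ge c_0M^{-3}\sum_{m\le d-w}\mathcal Z(m).$$

The sum $\sum_m\mathcal Z(m)e^{-\theta m}$ lies between $c_0e^{\Xi(\theta)}$ and $Ce^{\Xi(\theta)}$. Give $m$ the law proportional to $\mathcal Z(m)e^{-\theta m}$. By (9) and Taylor's formula, the variables $\exp\{\pm\theta(m+\Xi'(\theta))/\sqrt T\}$ have bounded means. So there is a constant $C_1$ such that $|m+\Xi'(\theta)|\le C_1\sqrt T/\theta$ with probability at least $1/2$.

Choose $\theta$ with
$$-\Xi'(\theta)+C_1\sqrt T/\theta=d-w+\tfrac12.$$
By (9), $\theta\le C\sqrt T$. Therefore
$$\sum_{m\le d-w}\mathcal Z(m)\ge c_0\exp\{\Xi(\theta)+\theta(d-w)-2C_1\sqrt T\}\ge\exp\{-\Phi(d)-C\sqrt T\}.\qquad∎$$

## 5. Traffic cells

Fix initial configurations as in Theorem 4(a). Concavity is not used in this section.

Fix a rectangle $[z_0,z_1]\times[s_0,s_1]$ with $s_0\ge0$. Put $n_0=\lfloor Nz_0\rfloor$ and $t_0=\lfloor Ns_0\rfloor$. Let $n_1\le Nz_1$ and $t_1\le Ns_1$ be the largest such points of $n_0+M\mathbb Z$ and $t_0+T\mathbb Z$. On this region $|X_n(t)|\le CN$.

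The *cell* $(n,t)$ consists of the cars $n,\dots,n+M$ during the times $t-T,\dots,t$. Here $n=n_0,n_0+M,\dots,n_1-M$ and $t=t_0+T,\dots,t_1$.

- Its *input* is the string of these cars at time $t-T$, followed by the track of car $n$. Their lengths are $Mu^-$ and $Tv^-$.
- Its *output* is the track of car $n+M$, followed by the string at time $t$. Their lengths are $Tv^+$ and $Mu^+$.

Input and output both lead from $\xi=\xi_{n+M}(t-T)$ to $\zeta=\xi_n(t)$, and have total length $d=Mu^\pm+Tv^\pm$. Let $\mathcal R$ be the transition probability from inputs to outputs. Identity (1) also holds with $(p,F)$ in place of $(a,f)$. Applying it at $MT$ corners gives
$$\sum_{\rm in}W({\rm in})\,\mathcal R({\rm in},{\rm out})=W({\rm out}).\tag{12}$$

We write $\langle\cdot\rangle$ for the expectation averaged over all cells. The *frequency* of an event is $\langle\mathbf 1_{\rm event}\rangle$. Unless stated otherwise, limits are taken as $N\to\infty$ and then $M\to\infty$. Constants do not depend on $N$ or $M$, except in $O_M(\cdot)$.

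**Information.** Let $\mathcal F_{n,t}=\sigma(\xi_i(t):i\le n)$. Let $\sigma$ be the realized string of the cars $n+M,\dots,n$ at time $t$, and $\tau$ the realized track of car $n$ from $t-T$ to $t$. Define
$$S(n,t)=\log\frac{\mathbb P(\sigma\mid\mathcal F_{n,t})}{W(\sigma)},\qquad Q(n,t)=\log\frac{\mathbb P(\tau\mid\mathcal F_{n,t})}{W(\tau)}.$$
By (8) and $P>0$,
$$S\le CM,\qquad Q\le CT.\tag{13}$$

Write $Mu$ and $Tv$ for the lengths of $\sigma$ and $\tau$. For each fixed string $\sigma_0$ we have $\mathbb E[e^{-S}\mathbf 1_{\sigma=\sigma_0}\mid\mathcal F_{n,t}]\le W(\sigma_0)$, and similarly for tracks. So (11) and Jensen's inequality give, for $\theta>0$,
$$\mathbb E[S+\theta Mu\mid\mathcal F_{n,t}]\ge-M\Gamma(\theta)-C,\qquad\mathbb E[Q+\theta Tv\mid\mathcal F_{n,t}]\ge-T\Lambda(\theta)-C.\tag{14}$$
Markov's inequality and a sum over the possible lengths give
$$S\ge M\eta(u)-2\log(2+Mu)-Y,\qquad Q\ge TI(v)-2\log(2+KT)-Y.\tag{15}$$
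Here and below, $Y$ denotes a nonnegative variable with $\mathbb P(Y>r)\le Ce^{-r}$.

For the cell $(n,t)$ put
$$S^-=S(n,t-T),\quad Q^-=Q(n,t),\quad S^+=S(n,t),\quad Q^+=Q(n+M,t).$$
The information lost in the cell is
$$D=S^-+Q^--S^+-Q^+.$$

A cell is *wide* if $Mu^->M^3$. At each time the strings have total length at most $CN$, so wide cells have frequency at most $C/M^2$. A cell is *regular* if it is not wide and, for both signs,
$$S^\pm+Q^\pm\le\Phi(d)+C_2\sqrt T,\quad S^\pm\ge M\eta(u^\pm)-C_2\sqrt T,\quad Q^\pm\ge TI(v^\pm)-C_2\sqrt T.\tag{16}$$
Here $C_2$ is a large constant. The remaining cells are *exceptional*.

**Lemma 7.** *For every cell, $\mathbb E[D\mid\mathcal F_{n,t}]\ge0$. For large fixed $M$, the upper limit as $N\to\infty$ of the frequency of exceptional cells is at most $Ce^{-\sqrt T}$.*

**Proof.** *Decomposition of $D$.* Let $\mathcal G$ be generated by the states of the cars $i\le n$ during $[t-T,t]$. Let $\mathcal G'\subset\mathcal G$ be generated by $\mathcal F_{n,t}$ and the track of car $n$.

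Cars do not react to those behind them. Hence the input string $\sigma$ has the same conditional law given $\mathcal G$ as given $\mathcal F_{n,t-T}$. The variable
$$\Delta=\log\frac{\mathbb P(\sigma\mid\mathcal G)}{\mathbb P(\sigma\mid\mathcal G')}$$
satisfies $\mathbb E[e^{-\Delta}\mid\mathcal G]\le1$, and so $\mathbb E[\Delta\mid\mathcal G]\ge0$.

Let $\kappa\le1$ be the conditional probability of the realized $\xi$ given $\mathcal F_{n,t}$. Let $\alpha$ be the law of the input given $\mathcal F_{n,t}$ and $\xi$. The followers use fresh uniform variables in the cell, so the corresponding law of the output is $\alpha\mathcal R$.

Let $\gamma^-$ and $\gamma^+$ be the probabilities $W/Z(\xi,\zeta)$ on the inputs and outputs of positive weight from $\xi$ to $\zeta$. By (12), $\gamma^-\mathcal R=\gamma^+$. The chain rule gives
$$\begin{aligned}S^-+Q^-&=\Delta+\log\frac{\alpha}{\gamma^-}({\rm in})+\log\kappa-\log Z(\xi,\zeta),\\ S^++Q^+&=\log\frac{\alpha\mathcal R}{\gamma^+}({\rm out})+\log\kappa-\log Z(\xi,\zeta).\end{aligned}\tag{17}$$
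Write KL for relative entropy. Then
$$\mathbb E[D\mid\mathcal F_{n,t}]=\mathbb E[\Delta+\mathcal L(\alpha)\mid\mathcal F_{n,t}],\qquad\mathcal L(\alpha):={\rm KL}(\alpha|\gamma^-)-{\rm KL}(\alpha\mathcal R|\gamma^-\mathcal R)\ge0.$$
This proves the first claim.

*The loss $\mathcal L$ vanishes only at $\gamma^-$.* Call two inputs linked if they can produce the same output. By strict convexity of $r\log r$, $\mathcal L(\alpha)=0$ forces $\alpha/\gamma^-$ to agree on linked inputs. It suffices to show that links connect all inputs from $\xi$ to $\zeta=(y,w)$.

Call an input *standing* if the cars $n+1,\dots,n+M-1$ have speed 0 and car $n$ stays in $(y-w,0)$ until its last step. Every input is linked to the standing input with the same positions of the followers, because the followers may all remain still.

In a standing input, one of the cars $n+1,\dots,n+M-1$ with a positive gap may advance one unit and then stop, while the other followers remain still. This links it to the standing input in which that car starts one unit further on. Repeating such moves brings all these cars to $y-w$. So all inputs are connected.

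*Conclusion.* The sum of $D$ over the cells telescopes. By (13), and (14) with $\theta=1$, its mean is at most $CN$. The number of cells is of order $N^2/(MT)$. Hence, for fixed $M$, both $\langle\Delta\rangle$ and $\langle\mathcal L(\alpha)\rangle$ tend to 0.

We have $\mathbb P(\Delta>1)\le e\,\mathbb E[e^{-\Delta}-1+\Delta]\le e\,\mathbb E\Delta$. A cell that is not wide has $d\le2M^3$. Up to translation there are finitely many such pairs $(\xi,\zeta)$, each with finitely many inputs. By compactness there is $\varepsilon_M>0$ such that $\mathcal L(\alpha)<\varepsilon_M$ implies $\alpha\le2\gamma^-$, and hence $\alpha\mathcal R\le2\gamma^+$.

By (17) and Lemma 6, the cells that are not wide and violate the first inequality in (16) have vanishing frequency as $N\to\infty$. By (15), those violating one of the other two have frequency at most $Ce^{-\sqrt T}$. ∎

The next lemma is a deterministic consequence of (16).

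**Lemma 8.** *Take a sequence of regular cells with $M\to\infty$ and $u^+\to u\in[0,\infty]$. Then*
$$u^-\to u,\qquad v^\pm\to V(u),\qquad Q^+/T\to\psi(u),\qquad S^\pm/M-\eta(u^\pm)\to0.$$
*If $u=\infty$, then $u^-\le4u^+$ eventually.*

**Proof.** We always have $M\eta(u^\pm)+TI(v^\pm)\ge\Phi(d)$. So (16) gives
$$|S^\pm-M\eta(u^\pm)|\le2C_2\sqrt T,\qquad|Q^\pm-TI(v^\pm)|\le2C_2\sqrt T.$$
If $d=0$, all four lengths vanish and there is nothing more to prove.

Otherwise choose $\theta$ with $d=M\bar u(\theta)+T\bar v(\theta)$. Write $\eta(r|r')=\eta(r)-\eta(r')-\eta'(r')(r-r')$, and similarly for $I$. Then
$$M\eta(u^\pm|\bar u)+TI(v^\pm|\bar v)=M\eta(u^\pm)+TI(v^\pm)-\Phi(d)\le3C_2\sqrt T=o(M).$$
Thus $\eta(u^\pm|\bar u)\to0$ and $I(v^\pm|\bar v)\to0$.

If distinct points $r_1,r_2$ lie in this order on the way from $\bar u$ to $u^\pm$, then $\eta(u^\pm|\bar u)\ge\eta(r_2|r_1)>0$. The same holds for $I$. Hence $\bar u$ and $u^-$ tend to $u$, and $v^\pm$ tend to $V(u)$.

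If $u=\infty$, then by (10) both $\eta(2\bar u|\bar u)$ and $\eta(\bar u/2|\bar u)$ have positive limits. So $u^\pm\in[\bar u/2,2\bar u]$ eventually. ∎

Wide cells are rare, but they could contain a positive fraction of the road. We control them using the nearly free car that they contain.

**Lemma 9.** *Let $\mathcal P$ be generated by the whole process up to time $t-T$, and let $\delta>0$. For large $M$, on the event that the cell is wide, $\mathbb E[e^{Q^+}\mid\mathcal P]\le e^{\delta T}$.*

**Proof.** Let $i\in(n,n+M]$ be the first car with $g_i(t-T)>M^2$. Its gap exceeds $M^2-KT$ throughout the cell. Let $\mathcal H$ be generated by $\mathcal P$ and the motion of the cars ahead of $i$. By (8), given $\mathcal H$, each track of car $i$ has probability at most $e^{\delta T/2}$ times its weight.

Apply (12) to the cars $i,\dots,n+M$, and bound the weights of their initial and final strings by (8). For the track $\tau$ of car $n+M$ and the final string $\sigma$ of these cars, we get
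$$\mathbb P(\tau,\sigma\mid\mathcal H)\le e^{\delta T/2}C^MW(\tau).$$
The law $\mathbb P(\tau\in\cdot\mid\mathcal F_{n+M,t})$ is determined by $\mathcal H$ and $\sigma$. Given $\mathcal H$, there are at most $(CT)^M$ values of $\sigma$. Summing first over $\tau$ and then over $\sigma$,
$$\mathbb E[e^{Q^+}\mid\mathcal H]\le e^{\delta T/2}(CT)^M\le e^{\delta T}.\qquad∎$$

## 6. Macroscopic trajectories

In this section $V$ is strictly concave. Since $V(u)\le u$, we have $0\le V'\le1$.

Let $x_-(z,s)$ be the supremum of the numbers $r$ such that $\mathbb P(X_{\lfloor Nz\rfloor}(\lfloor Ns\rfloor)<Nr)\to0$. Define $x_+(z,s)$ symmetrically. Both functions are nonincreasing in $z$, and nondecreasing and $K$-Lipschitz in $s$.

**Lemma 10.** *For $s>0$ and $\varepsilon>0$, we have $x_+(z,s)\le x(z-2\varepsilon,s)$.*

**Proof.** Fix $c\ge0$ and use the rectangle $[z-cs-2\varepsilon,z+1]\times[0,s]$. By Lemma 8, $v^--V(u^-)\to0$ uniformly on regular cells. The other cells have vanishing frequency, and $v^-\le K$. Hence
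$$\big\langle(v^--cu^--V^*(c))_+\big\rangle\to0.$$

Let $k$ be a smooth probability density supported in $(z-cs-\varepsilon,z-cs)$. Summing over $n\in n_0+M\mathbb Z$, put
$$\bar X(t)=\frac MN\sum_nk\Big(\frac{n-ct}N\Big)X_n(t).$$
Taylor's formula and summation by parts give
$$\bar X(t)-\bar X(t-T)=\frac{MT}N\sum_nk\Big(\frac{n-ct}N\Big)(v^--cu^-)+O_M(1/N).$$
Therefore $\bar X(t_1)/N\le\bar X(0)/N+sV^*(c)$, up to an error that vanishes in mean.

Since the cars are ordered, $X_{\lfloor Nz\rfloor}(t_1)\le\bar X(t_1)+O_M(1)$ and $\limsup_N\bar X(0)/N\le x_0(z-2\varepsilon-cs)$. Now take the infimum over $c$. ∎

The opposite bound uses the sign of the information loss.

**Lemma 11.** *Let $\ell(z,s)=\ell_0-u_0z+V(u_0)s$ with $0<u_0<\infty$. Suppose that $x_-\ge\ell$ on the sides $z=z_0$ and $s=s_0$ of the rectangle. Then $x_-(z,s_1)\ge\ell(z,s_1)$ for $z_0\le z<z_1$.*

**Proof.** Write $u_0=\bar u(\theta)$, $v_0=V(u_0)$, $\eta_0=\eta(u_0)$ and $\psi_0=\psi(u_0)$. Let $\chi(r)=\sqrt{1+r_+^2}-1$. This function is convex, with $0\le\chi'\le1$ and $\chi'$ Lipschitz. Put
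$$y(n,t)=\ell\Big(\frac nN,\frac tN\Big)-\frac{X_n(t)}N,\qquad\omega(n,t)=N\chi(y(n,t)).$$
The variable $y$ is bounded. By the hypothesis, the order of the cars and the bound on their speed, $\mathbb E\chi(y)\to0$ uniformly on the sides $n=n_0$ and $t=t_0$.

The weight $\omega(n,t)$ is nonnegative and $\mathcal F_{n,t}$-measurable. So Lemma 7 gives
$$\sum_{\rm cells}\mathbb E[\omega(n,t)D]\ge0.$$

*Summation by parts.* Put $\tilde S=S-M\eta_0$ and $\tilde Q=Q-T\psi_0$. For the cell $(n,t)$ put
$$A=\omega(n+M,t)-\omega(n,t),\qquad B=\omega(n,t)-\omega(n,t-T),\qquad\mathcal J=\frac{\tilde Q^+A+\tilde S^-B}{MT}.$$
Then
$$\sum_{\rm cells}\omega D=MT\sum_{\rm cells}\mathcal J+\sum_n\big[(\omega\tilde S)(n,t_0)-(\omega\tilde S)(n,t_1)\big]+\sum_t\big[(\omega\tilde Q)(n_0,t)-(\omega\tilde Q)(n_1,t)\big].$$
By (13), the terms at $t_0$ and $n_0$ have total mean at most $o(N^2)$. For the other two sides, (14) reads
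$$\begin{aligned}-\mathbb E[\tilde S(n,t)\mid\mathcal F_{n,t}]&\le C+\theta N\,\mathbb E[y(n+M,t)-y(n,t)\mid\mathcal F_{n,t}],\\-\mathbb E[\tilde Q(n,t)\mid\mathcal F_{n,t}]&\le C+\theta N\,\mathbb E[y(n,t-T)-y(n,t)\mid\mathcal F_{n,t}].\end{aligned}$$
Let $\hat\chi(r)=\int_0^r\chi\ge0$. By convexity, $\chi(y)(y'-y)\le\hat\chi(y')-\hat\chi(y)$. The two resulting sums telescope, and their terms at $(n_1,t_1)$ cancel. So these two sides contribute at most
$$CN^2/M+\theta N^2\,\mathbb E\hat\chi(y(n_1,t_0)).$$
The last expectation tends to 0. We conclude that
$$\liminf\,\langle\mathcal J\rangle\ge0.\tag{18}$$

*Wide cells.* Put $m=Mu^->M^3$ and $\chi'_*=\chi'(y(n,t)+KT/N)$. By convexity, $|B|\le KT\chi'_*$ and $A\ge m\chi'_*/2$. By (13) and (15), $|\tilde S^-|\le CM\log m+Y$. With $\delta=\psi_0/3$ and $M$ large, it follows that
$$|\tilde S^-B|\le\delta TA+KTY.$$
By Lemma 9, the variable $Y'=(Q^+-\delta T)_+$ satisfies $\mathbb E[Y'\mid\mathcal P]\le1$ on wide cells. Also, $A$ differs by at most $2KT$ from the $\mathcal P$-measurable variable $\omega(n+M,t-T)-\omega(n,t-T)$. Thus $\mathbb E[Y'A;\text{wide}]\le\mathbb E[A+4KT;\text{wide}]$, and
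$$MT\,\mathbb E[\mathcal J;\text{wide}]\le(2\delta T+1-\psi_0T)\,\mathbb E[A;\text{wide}]+CT\le CT.$$
So wide cells contribute at most $C/M$ to $\langle\mathcal J\rangle$.

*Exceptional cells.* Here $|\mathcal J|\le CM^3(1+Y)$. By Lemma 7 and the Cauchy–Schwarz inequality, their contribution vanishes.

*Regular cells.* Here $\mathcal J=\chi'(y(n,t))\,\Theta+O_M(1/N)$, where
$$\Theta=(Q^+/T-\psi_0)(u^+-u_0)-(S^-/M-\eta_0)(v^--v_0).$$
Take a sequence as in Lemma 8. If $u=\infty$, then $\Theta\to-\infty$, because $Q^+/T\to0$ and $|S^-|/M=O(\log u^+)$. If $u<\infty$, then $\psi'=\eta'V'$ gives
$$\begin{aligned}\Theta\to{}&(\psi(u)-\psi_0)(u-u_0)-(\eta(u)-\eta_0)(V(u)-v_0)\\={}&\frac12\int_{u_0}^u\!\int_{u_0}^u\big(\eta'(r)-\eta'(r')\big)\big(V'(r)-V'(r')\big)\,dr\,dr'.\end{aligned}$$
This is strictly negative unless $u=u_0$, since $\eta'$ is strictly increasing and $V'$ is strictly decreasing.

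By compactness of $[0,\infty]$, for each $\varepsilon>0$ there is therefore $c_\varepsilon>0$ such that, uniformly on regular cells,
$$\Theta\le o(1)-c_\varepsilon\mathbf 1\{|v^--v_0|>\varepsilon\}.$$

*Conclusion.* With (18), these estimates give $\langle\chi'(y)\,|v^--v_0|\rangle\to0$. Since $B/T=\chi'(y)(v_0-v^-)+O_M(1/N)$, we get $\langle B/T\rangle\to0$. The sum of $B$ over $t$ telescopes, so the average over $n$ of $\mathbb E\chi(y(n,t_1))$ tends to 0.

Suppose $y(\lfloor Nz\rfloor,t_1)>\varepsilon$ for some $z<z_1$. By the order of the cars, $y(n,t_1)>\varepsilon/2$ for a positive fraction of the labels $n$, and this fraction does not depend on $M$. So this event has vanishing probability. ∎

**Proof of Theorem 4(a).** Let $x_*(z,s)=x_-(z+,s)\le x_-(z,s)$. This function is lower semicontinuous and Lipschitz in $s$, and $x_*(\cdot,0)=x_0$. Lemma 11 also holds with $x_*$ in place of $x_-$.

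By convexity of $V^*$, we have $x(z+cr,s+r)\le x(z,s)+rV^*(c)$ for $c,r\ge0$. Also, $x$ is nonincreasing in $z$ and nondecreasing in $s$, and $x_0(z)\le x(z,s)\le x_0(z)+Ks$.

Let $\varphi_1(z,s)$ be the average of $x(z+z',s+s')$ against a smooth density supported in $(0,\varepsilon)^2$. Then
$$\partial_s\varphi_1+c\,\partial_z\varphi_1\le V^*(c),\qquad\varphi_1(z,0)\le x_0(z)+K\varepsilon,\qquad\varphi_1(z,s)\ge x(z+\varepsilon,s).$$
Fix $(\bar z,\bar s)$. On $[\bar z-\bar s-1,\bar z+1]\times[0,\bar s]$ put
$$\varphi=\varphi_1-(K+1+s)\varepsilon-\varphi_2(z-s)-\varphi_3(z).$$
Here $\varphi_2$ and $\varphi_3$ are smooth and nonnegative, with $\varphi_2$ nonincreasing, $\varphi_3$ nondecreasing and $\varphi_2(\bar z-\bar s)=\varphi_3(\bar z)=0$. We take them so large at the ends that $\varphi<x_*$ on the two lateral sides. Then $\varphi<x_*$ also at $s=0$, and
$$\partial_s\varphi+c\,\partial_z\varphi\le V^*(c)-\varepsilon\qquad\text{for }0\le c\le1.\tag{19}$$

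Suppose that the closed set $\{x_*\le\varphi\}$ is nonempty, and let $(z,s)$ be a point of it with minimal $s$. Then $x_*\ge\varphi$ up to time $s$, with equality at $(z,s)$. By the monotonicity of $x_*$, at this point $u:=-\partial_z\varphi\ge0$ and $\partial_s\varphi\ge0$.

Taking $c=V'(u)$ in (19) gives $\partial_s\varphi\le V(u)-\varepsilon$. So we can choose $u_0\in(0,u)$ with $V(u_0)>\partial_s\varphi$. For small $\delta,r>0$, let $\ell$ be as in Lemma 11, with $\ell(z,s)=\varphi(z,s)+\delta r$. On the rectangle $[z-r,z+\delta r]\times[s-r,s]$,
$$(\ell-\varphi)(z',s')=\delta r+(u-u_0)(z'-z)+\big(V(u_0)-\partial_s\varphi(z,s)\big)(s'-s)+o(r).$$
If first $\delta$ and then $r$ are small, this is negative on the sides $z'=z-r$ and $s'=s-r$. Lemma 11 gives $x_*(z,s)\ge\varphi(z,s)+\delta r$, a contradiction.

Hence $x_-(\bar z,\bar s)\ge x(\bar z+\varepsilon,\bar s)-(K+1+\bar s)\varepsilon$. Combine this with Lemma 10 and let $\varepsilon\to0$. ∎

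## 7. Convergence to the stationary process

We prove Theorems 3(b) and 4(b) together. Let $\mu_t$ be the law of the speeds and gaps at time $t$, where $\mu_0$ is ergodic with mean gap $u_0=\bar u(\theta)$. By shift invariance the mean gap is conserved.

Set $X_0(0)=0$. By the ergodic theorem, almost every initial configuration has the profile $x_0(z)=-u_0z$. We apply Section 5 on the square $[0,1]^2$, conditionally on the initial configuration.

**Concentration of the gaps.** We claim that, for every $\varepsilon>0$, the frequency of $\{|u^+-u_0|>\varepsilon\}$, averaged over the initial configuration, tends to 0. If $\mu_0$ is invariant, this is the ergodic theorem, and concavity is not needed.

If instead $V$ is strictly concave, Theorem 4(a) gives $x(z,s)=-u_0z+V(u_0)s$. This proves the statement about $X_0(t)/t$. By telescoping, it also gives $\langle u^+\rangle\to u_0$ and $\langle v^-\rangle\to V(u_0)$. So the average of
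$$V(u_0)+V'(u_0)(u^+-u_0)-v^-$$
tends to 0. This variable is bounded below. On regular cells it is at least $c_\varepsilon\mathbf 1\{|u^+-u_0|>\varepsilon\}-o(1)$, by Lemma 8 and strict concavity. The claim follows.

In both cases, Lemmas 7 and 8 and the bound (13) now give
$$\limsup\,\langle S^+/M\rangle\le\eta(u_0).\tag{20}$$
Here the average includes the initial configuration. Fatou's lemma applies because $S^+/M$ is bounded above.

**Relative entropy.** Let $H_t\ge0$ be the relative entropy per car of $\mu_t$ with respect to $\nu_\theta$. The speeds and gaps of the cars $1,\dots,m$ at time $t+1$ are obtained by a fixed transition probability from those of the cars $-1,\dots,m$ at time $t$. Since $\nu_\theta$ is invariant, $H_t$ is nonincreasing.

Consider the law of the speeds and gaps of the cars $n+1,\dots,n+M$, given those of all cars ahead. Since $\nu_\theta$ is Markov, the chain rule shows that its mean relative entropy with respect to $\nu_\theta(\cdot\mid v_n)$ is $MH_t$. Conditioning further, on the initial configuration and on $\mathcal F_{n,t}$, can only increase this mean.

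By (7), $\nu_\theta(\cdot\mid v_n)$ gives a string probability at least $c_0We^{-\theta\,\mathrm{length}-M\Gamma(\theta)}$. Therefore
$$MH_t\le\mathbb ES(n,t)+\theta Mu_0+M\Gamma(\theta)+C=\mathbb ES(n,t)-M\eta(u_0)+C.$$
By (20), $\inf_tH_t=0$. So $H_t$ decreases to 0.

By Pinsker's inequality, for each $m$ the law under $\mu_t$ of the speeds and gaps of the cars $1,\dots,m$ approaches in total variation that of the $\nu_\theta$-chain started from the speed of car 0. This chain forgets its starting speed. Letting $m\to\infty$ and using shift invariance, we get $\mu_t\to\nu_\theta$. If $\mu_0$ is invariant, this says that $\mu_0=\nu_\theta$. ∎

## 8. Final remarks

For $K\ge2$ the rule (3) may depend on arbitrarily large gaps. If $P>0$, there are also Burke rules of finite range. For complex $z$ put $\hat P(z)(v,w)=P(v,w)z^w$. By the Perron–Frobenius theorem, the polynomial $E(z)=\det(1-\hat P(z))/(1-z)$ has no zero in the closed unit disc. Let $E_m$ be the Taylor polynomial of $1/E$ of degree $m$. Replace $G$ by the kernel with generating function $E_mE\,(1-\hat P)^{-1}$.

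This kernel commutes with $p$. It equals $G$ up to distance $m$ and is uniformly close to $G$ beyond, so it is nonnegative for large $m$. Its generating function is a polynomial divided by $1-z$, with residue proportional to the Perron projection of $P$. Hence cars are exactly free beyond a finite distance, and Theorem 1 applies after the tilt (7).

Some positivity is needed in Theorem 3(b). If $P(K,0)=0<P(K,K)$, the configuration with all speeds and all gaps equal to $K$ moves rigidly forever. This high-flow state exists alongside the laws $\nu_\theta$.

The continuous model with spontaneous stops at rate $\nu$ proposed in [4] corresponds formally to $K=1$, $p_0=1-\varepsilon$, $p_1=\nu\varepsilon$ and $\varepsilon\to0$. In that limit (6) gives the density $j+\nu j/(1-j)^2$ of point cars at flux $j\in(0,1)$. We have not proved convergence of the processes in this limit.

We do not know the macroscopic limit when $V$ is not concave. The fluctuations for $K\ge2$, which should be of Kardar–Parisi–Zhang type where $V''\ne0$, also remain to be studied.
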